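# Stationary Binary Independent Component Analysis: Identifiability up to a Doubly Exponentially Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a linear mixing model can be identified from stationary binary data when the source distribution is unknown. There are $n$ binary variables, generated through the logistic link from a fixed number $d$ of sub-Gaussian sources. The rows of the mixing matrix are drawn independently from a bounded density with bounded support, and competing models obey standard boundedness, conditioning and tail assumptions. Exact identifiability is known to fail, and the best previous bound on the ambiguity is $\exp(-c\log^2 n)$. We prove that the ambiguity is doubly exponentially small in $n$. If the sources have convex support and a density locally bounded above and below on it, we find the exact exponent: up to rotation, the ambiguity is $\exp(-2^{(1+o(1))n/d})$. For independent sources of which at most one is Gaussian, the upper bounds hold up to the order and signs of the sources. In this setting, non-Gaussianity therefore survives binarization almost perfectly.

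## 1 INTRODUCTION

For continuous data, independent non-Gaussian sources determine a linear mixing matrix up to order and scale (Comon, 1994). It is natural to ask how much of this theorem is left when each observed variable is a single bit.

Hyttinen, Barin-Pacela and Hyvärinen (2022) argued that very little is left. They expected binarization to erase the shape of the source distributions, and therefore based binary ICA on non-stationary Gaussian sources. Recently, Cui and Xu (2026) considered binary latent variable models with an unrestricted source distribution. They showed that exact identifiability fails almost everywhere, but that the ambiguity is at most $\exp(-c\log^2 n)$, up to a rotation that ICA would still have to resolve.

Our aim is to find the actual size of this ambiguity. We use the logistic link, a fixed number $d$ of sub-Gaussian sources and a random mixing matrix, under the assumptions of Section 2.2. We prove the following.

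- For every source distribution, the ambiguity is at most $\exp(-2^{\alpha n})$ for some $\alpha>0$.
- For source densities that are locally bounded above and below on a convex support, it equals $\exp(-2^{(1+o(1))n/d})$.
- Independence and non-Gaussianity remove the rotation at the same accuracy. For bounded independent sources, one of which has a density bounded below on an interval, the remaining ambiguity is also at least doubly exponentially small.

The proofs rest on the geometry of the $2^n$ subset sums of the rows of the mixing matrix.

## 2 A MODEL FOR STATIONARY BINARY ICA

### 2.1 The approach of non-Gaussianity

We use no segments, time structure or auxiliary variables. The data provide $2^n$ probabilities, while the source distribution has infinitely many degrees of freedom. The appropriate question is thus how far apart two models can be when these probabilities agree.

### 2.2 Formal model definition

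A model $\mathcal M=(A,b,G)$ consists of an $n\times d$ mixing matrix $A$ with rows $a_i$, biases $b\in\mathbb R^n$, and the law $G$ of the sources $z\in\mathbb R^d$. We normalize $Ez=0$ and $\operatorname{Cov}z=I$. Given $z$, the observed bits are independent, with
$$P(x_i=1\mid z)=\sigma(a_i\cdot z+b_i),\qquad \sigma(t)=1/(1+e^{-t}).$$
It is an *ICA model* if the sources are independent. The probit link of Hyttinen et al. (2022) was calibrated to approximate this link, and their linear iVAE uses it directly.

A model is *$M$-regular* if
$$|a_i|\le M,\qquad |b_i|\le M,\qquad A^{\top}A\succeq (n/M)I,\qquad Ee^{|z|^2/M^2}\le 2 .$$
Up to the choice of constants, this is the class of Cui and Xu (2026).

**Standing assumptions.** The dimension $d$ and the sub-Gaussian law $G$ are fixed. The rows $a_1,a_2,\dots$ are i.i.d. from a bounded density with bounded support, and $(b_i)$ is any bounded sequence. Fix $M\ge2$ so large that, almost surely, the true model is $(M/2)$-regular for all large $n$. A *competitor* $\tilde{\mathcal M}=(\tilde A,\tilde b,\tilde G)$ is any $M$-regular model of the same dimensions. It need not be random.

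We call $G$ *solid* if its support is convex and it has a density bounded above and below by positive constants on each bounded part of the support. Uniform laws on cubes and finite Gaussian mixtures are solid.

Positive constants $c,C$ may change between occurrences. They do not depend on $n$ or on the competitor.

## 3 THE LIKELIHOOD

Call $x\in\{0,1\}^n$ a *pattern*, and let $s_x=A^\top x$ be its subset sum. Define
$$\Lambda(z)=\sum_i\log(1+e^{a_i\cdot z+b_i}),\qquad \psi(s)=\log\int e^{s\cdot z-\Lambda(z)}\,G(dz).$$
Then
$$\log P(x)=b\cdot x+\psi(s_x). \tag{1}$$
The gradient and Hessian of $\psi$ are the mean and covariance of the law
$$\pi_s(dz)=e^{s\cdot z-\Lambda(z)-\psi(s)}G(dz),$$
which for $s=s_x$ is the posterior of the sources.

Equation (1) suggests the answer. The unknown law enters through one analytic function of $d$ variables, evaluated at $2^n$ points with spacing about $2^{-n/d}$. A change of size $\delta$ in the parameters affects nearby subset sums differently, so a compensating change in $\psi$ must vary on that spacing. But a bounded analytic function of real size $\delta$ varies only on scales longer than about $1/\log(1/\delta)$. Compensation should therefore be possible exactly when $\log(1/\delta)$ exceeds about $2^{n/d}$.

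## 4 ON IDENTIFIABILITY

Write $\tilde P$ for the distribution of $x$ under a competitor. Define the *ambiguity*
$$\rho_n=\sup_{\tilde P=P}\ \min_{Q\text{ orthogonal}}\ \max_i\big(|\tilde a_i-Qa_i|+|\tilde b_i-b_i|\big).$$
For an ICA model, define $\rho_n^{\rm ICA}$ in the same way, with the supremum over ICA competitors and the minimum over signed permutation matrices.

### 4.1 The Source Law Indeterminacy

We first quantify the failure of exact identifiability. The proof is in Appendix B.

**Theorem 1.** *The following hold almost surely.*

*(a) If $G$ has a density bounded below on some cube, then $\rho_n\ge\exp(-2^{(1+o(1))n/d})$.*

*(b) If the sources are independent and bounded, and one has a density bounded below on some interval, then $\rho_n^{\rm ICA}\ge\exp(-2^{Cn})$ for all large $n$.*

### 4.2 The Affine Identifiability

An affine change of the sources keeps the columns of $\tilde A$ and the vector $\tilde b-b$ in the column space $\operatorname{col}A$. Let $\delta(\tilde{\mathcal M})$ be the largest $\ell_\infty$ distance of these $d+1$ vectors from $\operatorname{col}A$. The next result, proved in Appendix C, is the core of the paper.

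**Theorem 2.** *There is $\alpha>0$ such that, almost surely for all large $n$, every competitor with $\max_x|\log\tilde P(x)-\log P(x)|\le\epsilon$ satisfies*
$$\delta(\tilde{\mathcal M})\le n^{2d+6}\epsilon+\exp(-2^{\alpha n}).$$
*If $G$ is solid, any $\alpha<1/d$ can be used.*

### 4.3 The Mixing Identifiability

The moments of the sources are determined at the same accuracy, which makes their non-Gaussianity usable. The proof is in Appendix D.

**Theorem 3.** *There is $\alpha>0$ such that the following hold almost surely for all large $n$. If $G$ is solid, any $\alpha<1/d$ can be used.*

*(a) $\rho_n\le\exp(-2^{\alpha n})$.*

*(b) If the sources are independent and at most one is Gaussian, then $\rho_n^{\rm ICA}\le\exp(-2^{\alpha n})$.*

Combining Theorems 1 and 3 gives the size of the ambiguity.

**Corollary 1.** *If $G$ is solid, then almost surely*
$$\lim_{n\to\infty}\frac1n\log_2\log\frac1{\rho_n}=\frac1d .$$
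*Under the assumptions of Theorem 1(b), almost surely $cn\le\log\log(1/\rho_n^{\rm ICA})\le Cn$ for all large $n$.*

## 5 A METHOD FOR ESTIMATION

Theorem 2 is linear in $\epsilon$. It therefore gives the parametric rate in the sample size, down to the doubly exponential floor. Given $N$ independent samples and $0<\gamma<1$, let $\hat{\mathcal M}$ be any $M$-regular model whose pattern probabilities are all within $\sqrt{\log(2^{n+1}/\gamma)/(2N)}$ of the empirical frequencies.

**Corollary 2.** *Let $\alpha$ be as in Theorem 2. For almost every sequence of rows and all large $n$, with probability at least $1-\gamma$ such a model exists, and every such model satisfies*
$$\delta(\hat{\mathcal M})\le e^{Cn}\sqrt{\log(2/\gamma)/N}+\exp(-2^{\alpha n}).$$

Indeed, by Hoeffding's inequality the true model qualifies with this probability. All pattern probabilities of regular models are at least $e^{-Cn}$, so Theorem 2 applies. We make no claim of computational efficiency.

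## 6 RELATED WORK

Himberg and Hyvärinen (2001) and Nguyen and Zheng (2011) studied binary sources with Boolean mixing. Hyttinen et al. (2022) used continuous sources and obtained their information from non-stationarity, following Khemakhem et al. (2020).

The closest result is that of Cui and Xu (2026). Their upper bound covers a class of analytic links and all regular mixing matrices, whereas ours needs the logistic link and random rows. In that setting we replace their rate by the sharp one. Their non-identifiability construction perturbs the source density by solving a Gram system. We use the same device and add quantitative bounds on the Gram matrix. Asymptotic identifiability of item response models goes back to Douglas (2001).

The factorization (1) is classical (Cressie and Holland, 1983; Holland, 1990). Comparing patterns with equal sums is the conditioning idea of Rasch (1960), which we apply to nearly equal sums. Exponential density of random subset sums was shown by Lueker (1998) and, in several dimensions, by Becchetti et al. (2022). We prove the version with the sharp exponent that is needed here. Lemma 2 localizes the argument of Beurling's sampling theorem, which combines a net with Bernstein's inequality.

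## 7 CONCLUSION

For the logistic link with a fixed number of sub-Gaussian sources and random mixing, stationary binary data determine the mixing matrix up to a doubly exponentially small error. For solid source laws we found the exact exponent. Three questions remain open: whether imposing independence improves the exponent $1/d$ when $d\ge2$, what happens when $d$ grows with $n$, and whether the rate persists for the probit link, where (1) is unavailable.

## Appendix A: Analytic Functions and Subset Sums

Throughout the appendices, $n$ is large.

### A.1 Analytic functions

We use the two-constants theorem (Ransford, 1995). Suppose $f$ is holomorphic with $|f|\le B$ on a bounded plane domain, and $|f|\le\tau B$ on a part $E$ of the boundary, where $\tau\le1$. Then $|f(\zeta)|\le\tau^{\omega}B$, where $\omega$ is the harmonic measure of $E$ at $\zeta$.

**Lemma 1.** *Let $f$ be holomorphic with $|f|\le B$ on the polydisc of radius $2R$ in $\mathbb C^d$, where $R\ge2$. If $|f|\le\tau B$ on $[-1,1]^d$ and $\tau\le1$, then $|f|\le\tau^\omega B$ on the polydisc of radius $R$, with $\omega=(c/\log R)^d$.*

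*Proof.* In the disc of radius $2R$ slit along $[-1,1]$, the slit has harmonic measure at least $c/\log R$ at points of modulus at most $R$. Apply the two-constants theorem to one variable at a time. ∎

**Lemma 2.** *Let $f$ be holomorphic with $|f|\le1$ on the unit ball of $\mathbb C^d$, and let $k\ge1$. Suppose every real point of norm at most $1/4$ lies within $h$ of a real point where $|f|\le e^{-k}$. If $kh$ is below a small absolute constant, then*
$$|f(0)|\le2e^{-k},\qquad|\nabla f(0)|\le Cke^{-k}.$$

*Proof.* Put $g(s)=f(s)\exp(-16k\sum_l s_l^2)$. Let $m$ be the larger of $e^{-k}$ and the supremum of $|g|$ on the real unit ball. On the complex ball, $|g|\le me^{17k}$.

Fix a real $s$ with $|s|\le1/2$ and a real unit vector $u$. The two-constants theorem on the two halves of the disc $|\zeta|<1/2$ gives
$$|g(s+\zeta u)|\le me^{Ck|\operatorname{Im}\zeta|}\qquad(|\zeta|\le1/4).$$
Cauchy's estimate on the circle of radius $1/(4k)$ yields $|\nabla g(s)|\le Ckm$.

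At real points of norm at least $1/4$ we have $|g|\le e^{-k}$. So if $m>e^{-k}$, the value $m$ is attained within radius $1/4$. Comparing with a nearby point where $|f|\le e^{-k}$ gives $m\le e^{-k}+Ckhm$. Hence $m\le2e^{-k}$. Finally, $f$ and $g$ have the same value and gradient at $0$. ∎

### A.2 Subset sums

A pattern is *on* $S\subseteq[n]$ if it vanishes outside $S$. Put $m_S=\frac12\sum_{i\in S}a_i$. Call $S$ *$h$-dense* if, for every $j\in[n]$, each point within $n^{3/4}$ of $m_S$ lies within $h$ of $s_x$ for some pattern $x$ on $S\setminus\{j\}$.

We use a standard rounding fact. For $p\in[0,1]^S$, there is a pattern $x$ on $S$ with
$$|s_x-A^\top p|\le dM.$$
Indeed, a vertex of $\{p'\in[0,1]^S:A^\top p'=A^\top p\}$ has at most $d$ fractional coordinates.

**Lemma 3.** *Fix $0<\eta<1$ and deterministic sets $S=S_n\subseteq[n]$ with $|S|\ge\eta n$. Almost surely, for all large $n$, the set $S$ is $h$-dense with $h=2^{-(1-\eta)|S|/d}$.*

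*Proof.* By a union bound and Borel–Cantelli, it suffices to get an exponentially small failure probability for fixed $j$. Split $S\setminus\{j\}$ into three parts: $S_1$ of size $m=\lceil(1-\eta/4)|S|\rceil$, $S_2$ of a large constant size $r$, and the remainder $S_3$. Put $R=(d+1)M$.

*Covering most of a ball.* Let $\kappa$ be the uniform density on the ball of radius $h/3$. Let $f$ be its convolution with the law of $s_x-m_{S_1}$, for $x$ uniform on the patterns on $S_1$. Then
$$\hat f(\theta)=\hat\kappa(\theta)\prod_{i\in S_1}\cos(a_i\cdot\theta/2).$$
Write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\theta|\le1/R$. For $|t|\le R$, the real inversion integrand of $f_1(t)$ is positive. It is bounded below when $|\theta|\le cn^{-1/2}$. Hence $f_1(t)\ge cn^{-d/2}$.

The function $E\cos^2(a_1\cdot\theta/2)$ is continuous, is below $1$ for $\theta\ne0$, and tends to $1/2$ at infinity. By Plancherel's theorem,
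$$E\|f_2\|_2^2\le Ce^{-cn}+Ch^{-d}2^{-(1-\eta/4)m}\le Ce^{-c'n}.$$
Outside an event of exponentially small probability, the set $Z=\{|t|\le R:f(t)=0\}$ therefore has volume at most $e^{-c'n/2}$.

*Covering all of a ball.* Take an $(h/3)$-net of $e^{O(n)}$ points in the ball of radius $dM$. Given $Z$, a net point $t$ satisfies $t-a_l\in Z$ for all $l\in S_2$ with probability at most $(Ce^{-c'n/2})^r$. For large $r$, a union bound excludes this at every net point. Thus every point within $dM$ of $m_{S_1}$ lies within $h$ of a subset sum on $S_1\cup S_2$.

*Enlarging the ball.* Outside an event of exponentially small probability, $\sum_{i\in S_3}a_ia_i^\top\succeq cnI$. Then $\sum_{i\in S_3}|a_i\cdot u|\ge cn$ for unit vectors $u$. So $\{A^\top p:p\in[0,1]^{S_3}\}$ contains a ball of radius $cn$ about $m_{S_3}$. By rounding, subtracting a subset sum on $S_3$ moves any required target to within $dM$ of $m_{S_1}$. ∎

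**Lemma 4.** *Fix $\eta>0$. Almost surely, for all large $n$:*

*(i) the first coordinates of the $2^n$ subset sums differ pairwise by at least $4^{-n}$;*

*(ii) at most $C$ subset sums lie within $h=2^{-(1+\eta)n/d}$ of any given one.*

*Proof.* There are fewer than $3^n$ nonzero differences of patterns. Each violates (i) with probability at most $C4^{-n}$.

For (ii), let $r=\lceil2/\eta\rceil$. An affine space of dimension $r$ contains at most $2^r$ patterns. A cluster of more than $2^r$ sums therefore gives patterns $x_0,\dots,x_r$ with linearly independent differences $x_l-x_0$ and $|s_{x_l}-s_{x_0}|\le h$.

These differences have a nonzero integer $r\times r$ minor. Conditioning on the rows of $A$ outside that minor bounds the probability by $(Ch^d)^r$. Summing over the $2^{n(r+1)}$ choices gives $C2^{-n}$. Borel–Cantelli proves both claims. ∎

For an $h$-dense set $S$ with $h\le1$, a *collision* is a pair of patterns $x,x'$ on $S\cup\{j\}$, for some $j$, such that both sums lie within $n^{3/4}/2$ of $m_S$ and $|s_x-s_{x'}|\le2h$.

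**Lemma 5.** *If $\ell\in\mathbb R^n$ satisfies $|\ell\cdot(x-x')|\le\tau$ for all collisions, then*
$$\min_\theta\|\ell-A\theta\|_\infty\le2\tau+Cn^{-1/2}\|\ell\|_\infty .$$

*Proof.* For $t$ within $n^{3/4}$ of $m_S$, let $x(t)$ be the lexicographically first pattern on $S$ with $|s_{x(t)}-t|\le h$. Put $\Theta(t)=\ell\cdot x(t)$, so that $|\Theta|\le n\|\ell\|_\infty$.

Fix $j$, and let $|t-m_S|\le n^{3/4}/4$. Choose $x$ on $S\setminus\{j\}$ with $|s_x-t|\le h$. Both $(x,x(t))$ and $(x+e_j,x(t+a_j))$ are collisions. Hence
$$|\Theta(t+a_j)-\Theta(t)-\ell_j|\le2\tau.$$
Integrate against a smooth probability density $\varphi$, supported in this ball, with $\|\nabla^2\varphi\|_{L^1}\le Cn^{-3/2}$. Taylor's formula gives
$$\int\Theta(t)\,[\varphi(t-a_j)-\varphi(t)]\,dt=a_j\cdot\theta+O(n^{-1/2}\|\ell\|_\infty),$$
where $\theta=-\int\Theta\,\nabla\varphi$ does not depend on $j$. ∎

## Appendix B: Proof of the Source Law Indeterminacy (Theorem 1)

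In part (a), let $U$ be the given cube and $p_x(z)=P(x\mid z)$. In part (b), relabel so that the distinguished source is $z_1$. Let $U$ be the given interval and $p_x(t)=P(x\mid z_1=t)$.

### B.1 Reduction to a Gram matrix

Let $\lambda$ be the least eigenvalue of the matrix $(\int_Up_xp_{x'})_{x,x'}$, and suppose $\lambda>0$. We show that the ambiguity is at least $\lambda e^{-Cn}$.

Choose a unit vector $\ell\perp\operatorname{col}A$. Put $\tau=8^{-n}\lambda$, and replace $A$ by $A+\tau\ell e_1^\top$. This changes each pattern probability and each Gram entry by $O(n\tau)$. The new Gram matrix, formed from the new functions $\tilde p_x$, has least eigenvalue at least $\lambda/2$.

We can thus solve for a combination $\varphi=\sum_xu_x\tilde p_x$ on $U$ whose addition to the density restores every pattern probability. In part (b), it is added to the density of $z_1$ alone. Since $\sum_x\tilde p_x=1$, we have $\int_U\varphi=0$ and
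$$\|\varphi\|_\infty\le\max_x|u_x|\le C2^{n/2}n\tau/\lambda=o(1).$$
The perturbed measure is therefore a probability law.

Standardize it by an affine change of the sources with linear part $T=I+o(1)$. In part (b), only $z_1$ is changed. The resulting model is $M$-regular and has distribution $P$. Its mixing matrix satisfies $\ell^\top\tilde A=\tau e_1^\top T$, whereas $\ell^\top A=0$. So for every $Q$, some row satisfies $|\tilde a_i-Qa_i|\ge\tau/(2\sqrt n)$, as claimed.

When $\max_x|u_x|=1$, the function $\sum_xu_xp_x$ is $Cn$-Lipschitz. Its squared $L^2(U)$ norm is then at least $cn^{-d}$ times the $(d+2)$-th power of its supremum on $U$. It remains to bound that supremum from below.

### B.2 Part (a)

By (1), up to factors $e^{O(n)}$ it suffices to consider
$$f(z)=\sum_xu_xe^{s_x\cdot z},\qquad u_{x_0}=\max_x|u_x|=1.$$
Write $s_0=s_{x_0}$, and take $h$ from Lemma 4. Define
$$q(s)=\prod_{x:\ 0<|s_x-s_0|\le h}\frac{(s-s_x)\cdot(s_0-s_x)}{|s_0-s_x|^2}.$$
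By Lemma 4, $q$ has bounded degree and coefficients of size $e^{O(n)}$. It equals $1$ at $s_0$ and vanishes at the other sums within distance $h$.

Let $g=q(\nabla)f$, and let $\theta\sim\mathcal N(0,(n/h)^2I)$. Then
$$E\big[g(\mathrm i\theta)e^{-\mathrm is_0\cdot\theta}\big]=\sum_xu_xq(s_x)e^{-n^2|s_x-s_0|^2/(2h^2)}=1+o(1).$$
Also $|g(\mathrm i\theta)|\le e^{Cn}$ everywhere, and $|\theta|>n^2/h$ has probability at most $e^{-cn^2}$. So $|g(\mathrm i\theta)|\ge1/2$ for some $|\theta|\le n^2/h$. By Cauchy's estimate, $|f|\ge e^{-Cn}$ at a complex point of norm at most $2n^2/h$.

On the other hand, $|f(z)|\le2^ne^{Cn|z|}$. Rescale $U$ and apply Lemma 1 with $R=Cn^2/h$. This gives $\sup_U|f|\ge\exp(-n^C/h)$. Since $\eta>0$ was arbitrary, part (a) follows.

### B.3 Part (b)

Let $f=\sum_xu_xp_x$ with $\max_x|u_x|=1$. Because the other sources are bounded, for real $t\geq 0$ we have
$$p_x(t)=p_0(t)\,e^{(s_x)_1t+O(n)},\qquad p_x(t)\ge e^{-Cn(1+t)},$$
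where $p_0$ corresponds to the zero pattern.

By Lemma 4(i), two nonzero terms $|u_x|p_x$ and $|u_{x'}|p_{x'}$ can be within a factor $2^{n+1}$ of each other only inside an interval of length $Cn4^n$. There are at most $4^n$ pairs. So at some $t_*\in[0,32^n]$, one term exceeds each other term by that factor. Consequently $|f(t_*)|\ge\exp(-2^{Cn})$.

Now consider, for small $c$, the domain
$$\Omega=\{t\in\mathbb C:|\operatorname{Im}t|<c(1+|\operatorname{Re}t|)\}.$$
Each logit has the form $w=A_{i1}t+\xi$, with $\xi$ real and bounded. For $t\in\Omega$, either $|\operatorname{Im}w|\le\pi/2$ or $|\operatorname{Re}w|\ge1$. In both cases $|\sigma(\pm w)|\le2$. Thus $f$ is holomorphic on $\Omega$ and bounded by $4^n$.

Lemma 1 transfers a bound on $U$ to a small disc in $\Omega$. A chain of $O(n)$ discs, with geometrically growing radii, joins this disc to $t_*$ inside $\Omega$. Applying the three-circles theorem along the chain gives
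$$|f(t_*)|\le4^n\big(4^{-n}\sup\nolimits_U|f|\big)^{\omega},\qquad\omega\ge2^{-Cn}.$$
Hence $\sup_U|f|\ge\exp(-2^{Cn})$, after enlarging $C$. ∎

## Appendix C: Proof of the Affine Identifiability (Theorem 2)

### C.1 Bounds on the likelihood

Consider any model with bounded rows and biases and a bounded sub-Gaussian constant. Its sources need not be standardized. Let $s$ be real with $|s|\le Cn$.

A fixed ball has $G$-mass at least $1/2$, so $\psi(s)\ge-Cn$. It follows that $\pi_s(dz)\le e^{Cn(1+|z|)}G(dz)$. Splitting the integral at a large multiple of $n$ gives $\int e^{|z|/n}d\pi_s\le C$.

Hence $|\int e^{\zeta\cdot z}d\pi_s-1|\le1/2$ for complex $|\zeta|\le c/n$. So $\psi$ extends holomorphically to this ball about $s$, and
$$|\psi(s+\zeta)-\psi(s)|\le1,\qquad|\nabla\psi(s)|\le Cn,\qquad|\nabla^2\psi(s)|\le Cn^2. \tag{2}$$

### C.2 Moving the posterior mean

**Lemma 6.** *There is $\eta_0>0$ with the following property. Take any $M$-regular model, any set $S$ with $|S|\le\eta_0n$, and any $(w,w_0)\in\mathbb R^{d}\times\mathbb R$. Then some pattern $y$ vanishing on $S$ satisfies*
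$$|w\cdot\nabla\psi(s)+w_0|\ge\tfrac14(|w|+|w_0|)\qquad\text{whenever }|s-s_y|\le M\eta_0n.$$

*Proof.* Normalize $|w|+|w_0|=1$. Then $E(w\cdot z+w_0)^2\ge1/2$. By the tail bound, for a constant $R$ the set $\{|z|\le R,\ |w\cdot z+w_0|\ge1/2\}$ has mass at least $c$. For any fixed $0<\kappa<1$, this set therefore contains a point $z_0$ whose $\kappa$-ball has mass at least $c\kappa^d$.

We have $\nabla\Lambda(z_0)=A^\top p$ with $p\in[0,1]^n$. Round $p$, and set the coordinates in $S$ to zero, to obtain $y$. Every $s$ in the statement is then within $3M\eta_0n$ of $\nabla\Lambda(z_0)$.

On $|z|\le R+1$ we have $2c_1nI\preceq\nabla^2\Lambda\preceq M^2nI$ for a constant $c_1>0$. Choose $\eta_0$ with $3M\eta_0\le c_1/16$. The concave function
$$H(z)=s\cdot(z-z_0)-\Lambda(z)+\Lambda(z_0)$$
vanishes at $z_0$, and is at most $-c_1n/128$ when $|z-z_0|=1/8$. By concavity, $H(z)\le-c_1n|z-z_0|/16$ beyond that radius. For a small constant $\kappa$, we also have $H\ge-c_1n/256$ on the $\kappa$-ball.

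Since $\pi_s$ is proportional to $e^HG$, these bounds give $|\nabla\psi(s)-z_0|\le1/8+o(1)$. The claim follows. ∎

Call $S$ *separating* if the following holds for the true model. For every $j$, every pattern $x'$ on $S\cup\{j\}$ with $|s_{x'}-m_S|\le n^{3/4}/2$, and every $(w,w_0)$, some pattern $y$ vanishing on $S\cup\{j\}$ satisfies
$$|w\cdot\nabla\psi(s_{x'+y})+w_0|\ge n^{-2d-2}(|w|+|w_0|). \tag{3}$$
By Lemmas 3 and 6, the set $S_0=\{1,\dots,\lfloor\eta_0n/2\rfloor\}$ is separating and $h_0$-dense, with $h_0=2^{-cn}$.

**Lemma 7.** *If $G$ is solid and $0<\eta<1/2$, then almost surely $S=\{\lceil\eta n\rceil+1,\dots,n\}$ is separating for all large $n$.*

*Proof.* First let $|s-m_{[n]}|\le n^{3/4}$. We have $\log(1+e^t)\ge(t+|t|)/2$ and $\sum_i|a_i\cdot z|\ge n|z|/M^2$. Therefore
$$s\cdot z-\Lambda(z)\le Cn-cn|z|.$$
So $\pi_s$ puts mass at least $1/2$ on a fixed ball.

The exponent $s\cdot z-\Lambda(z)$ is $Cn$-Lipschitz. By convexity of the support, each support point in that ball has a part of the support of volume at least $cn^{-d}$ within distance $1/n$. By solidity, the density of $\pi_s$ is thus at most $Cn^d$ on the ball. Every slab of width $cn^{-d}$ then has mass at most $3/4$, and
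$$\nabla^2\psi(s)\succeq cn^{-2d}I.$$

The case $w=0$ of (3) is trivial, so assume $w\ne0$. Let $J=[n]\setminus S$, which is $2^{-cn}$-dense by Lemma 3. Let $f_0,f_1$ be the values of $w\cdot\nabla\psi+w_0$ at $s_{x'}+m_J$ and at $s_{x'}+m_J+w/|w|$. The Hessian bound and (2) give
$$f_1-f_0\ge cn^{-2d}|w|,\qquad|w_0|\le|f_0|+Cn|w|.$$
Hence $\max(|f_0|,|f_1|)\ge cn^{-2d-1}(|w|+|w_0|)$.

Each of the two points is within $2^{-cn}$ of $s_{x'+y}$ for some $y$ on $J\setminus\{j\}$. By (2), this approximation changes the value by an exponentially small multiple of $|w|$. This proves (3). ∎

### C.3 An exponential bound

Fix a competitor as in Theorem 2, and write $\delta=\delta(\tilde{\mathcal M})$. Let $x,x'$ be a collision for $S_0$, on $S_0\cup\{j\}$. Put
$$w=\tilde A^\top(x-x'),\qquad w_0=(\tilde b-b)\cdot(x-x').$$
Apply Lemma 6 to the competitor and the set $S_0\cup\{j\}$, obtaining $y$.

Compare the log-probability ratios of $x+y$ and $x'+y$ in the two models. By (1) and the mean value theorem,
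$$w\cdot\nabla\tilde\psi(\xi)+w_0=\psi(s_{x+y})-\psi(s_{x'+y})+O(\epsilon)$$
for some $\xi$ within $M\eta_0n$ of $\tilde A^\top y$. Lemma 6 and (2) give
$$|w|+|w_0|\le C(nh_0+\epsilon).$$

Take best $\ell_\infty$ approximations from $\operatorname{col}A$, column by column:
$$\tilde A=AT+\Delta_0,\qquad\tilde b=b+A\mu+\beta_0.$$
Regularity bounds $T$ and $\mu$. So each column of $(\Delta_0,\beta_0)$ satisfies the hypothesis of Lemma 5 with $\tau=C(nh_0+\epsilon)$. Its distance from $\operatorname{col}A$ equals its norm. Absorbing the last term of Lemma 5 gives
$$\delta\le C(nh_0+\epsilon). \tag{4}$$

### C.4 A doubly exponential bound

Let $S$ be separating and $h$-dense, with $h$ exponentially small. Put $K=2d+6$. We prove
$$\delta\le\max\{n^K\epsilon,\ \exp(-n^{-K}/h)\}. \tag{5}$$
Suppose that (5) fails. Then $\epsilon<n^{-K}\delta$, and (4) shows that $\delta$ is exponentially small.

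*Changing coordinates.* Since $\tilde A^\top\tilde A\succeq(n/M)I$, the inverse of $T$ is bounded. Use $z'=T\tilde z+\mu$ as the competitor's sources. Its parameters become $A+\Delta$ and $b+\beta$, where
$$\Delta=\Delta_0T^{-1},\qquad\beta=\beta_0-\Delta\mu.$$
All entries of $(\Delta,\beta)$ are $O(\delta)$. The column transformation has a bounded inverse, so some column of $(\Delta,\beta)$ is at distance at least $c\delta$ from $\operatorname{col}A$.

Let $\psi_*$ be the function in (1) for this parametrization, and put $\chi=\psi_*-\psi$. Both $\psi$ and $\psi_*$ satisfy (2). By (1),
$$|\chi(s_x)|\le Cn^2\delta=:e^{-k}\qquad\text{for every pattern }x. \tag{6}$$
The failure of (5) implies $kh\le n^{-K}$.

*Bounding the variation of $\chi$.* Let $x,x'$ be a collision for $S$, on $S\cup\{j\}$. Put
$$u=s_x-s_{x'},\qquad w=\Delta^\top(x-x'),\qquad w_0=\beta\cdot(x-x').$$
Choose $y$ satisfying (3), and let $s=s_{x'+y}$.

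The sums $s_{x''+y}$, with $x''$ on $S\setminus\{j\}$, come within $h$ of every point of the ball of radius $2$ about $s$. For real $t$ with $|t-s|\le1$, apply Lemma 2 to $\zeta\mapsto\chi(t+c\zeta/n)/3$. This function is bounded by $1$ because of (2) and (6), and the rescaled mesh is $O(nh)$. We obtain
$$|\nabla\chi(t)|\le Cn^3k\delta. \tag{7}$$

*Comparing the two patterns.* Let $s'=(A+\Delta)^\top(x'+y)$, so that $|s'-s|\le Cn\delta$. Comparing the log-probability ratios of $x+y$ and $x'+y$ gives
$$
\begin{aligned}
\psi_*(s'+u+w)-\psi_*(s'+u)+w_0
={}&[\psi(s+u)-\psi(s)]\\
&-[\psi_*(s'+u)-\psi_*(s')]+O(\epsilon).
\end{aligned}
$$
By (2), (7) and $|u|\le2h$, the right side is $O(n^3hk\delta+\epsilon)$.

The left side equals $w\cdot\nabla\psi_*(\xi)+w_0$ for some $\xi$ with $|\xi-s|\le Cn\delta+2h$. Again by (2) and (7), $\nabla\psi_*(\xi)-\nabla\psi(s)$ is exponentially small. So (3) yields
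$$|w|+|w_0|\le Cn^{2d+5}(hk\delta+\epsilon)\le C\delta/n.$$

This holds for every collision. By Lemma 5, every column of $(\Delta,\beta)$ is within $Cn^{-1/2}\delta$ of $\operatorname{col}A$. That contradicts the lower bound $c\delta$, and proves (5).

For general $G$, take $S=S_0$. For solid $G$, take $S$ from Lemma 7. By Lemma 3, its mesh satisfies $1/h\ge2^{\alpha'n}$ for any prescribed $\alpha'<1/d$, once $\eta$ is small enough. In either case, (5) proves Theorem 2. ∎

## Appendix D: Proof of the Mixing Identifiability (Theorem 3)

Take $S$ and $h$ as at the end of Appendix C, and suppose $\tilde P=P$. Call a quantity *negligible* if it is at most $\exp(-n^{-C}/h)$ for some constant $C$. Since $1/h$ is exponentially large, this property survives multiplication by $e^{Cn^2}$ and raising to the power $n^{-C}$. It suffices to show that the ambiguities are negligible.

By (5), $\delta$ is negligible. Use the coordinates $z'=T\tilde z+\mu$ of Section C.4, and let $G_*$ be the law of $z'$.

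**Moments.** As in (6), $|\chi(s_x)|\le Cn^2\delta$ for all $x$. Apply Lemma 2, rescaled as before, with $k=n^{-K}/(2h)$. It shows that $\chi$ is negligible on the cube $m_S+[-1,1]^d$.

The function $e^{\psi_*}-e^{\psi}$ is entire. By the sub-Gaussian tails, it is bounded by $e^{C(1+|s|^2)}$. Lemma 1 therefore makes it negligible throughout $|s|\le Cn$.

Expanding $e^{\Lambda(z)}$ over patterns gives
$$\int e^{t\cdot z}G(dz)=\sum_xe^{b\cdot x}e^{\psi(s_x+t)}.$$
The same identity holds for $G_*$, with $A+\Delta$, $b+\beta$ and $\psi_*$. So the two moment generating functions differ negligibly on $[-1,1]^d$. By Lemma 1 and Cauchy's estimate, the moments of $G$ and $G_*$ of any fixed order differ negligibly.

**Part (a).** The first two moments show that $\mu$ and $TT^\top-I$ are negligible. Hence $T$ is negligibly close to an orthogonal matrix $O$. Since $\tilde A=AT+\Delta_0$ and $\tilde b=b+A\mu+\beta_0$, the choice $Q=O^\top$ proves (a).

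**Part (b).** Suppose both models have independent sources. The cumulant tensors of $z$ and $O\tilde z$ of any fixed order differ negligibly.

If $z_l$ is non-Gaussian, it has a cumulant $\kappa\ne0$ of some order $m\ge3$. Contract the two order-$m$ tensors with $e_l$ in $m-2$ positions. By independence, the results are $\kappa e_le_l^\top$ and $ODO^\top$, for some diagonal matrix $D$.

So the unit vector $r=O^\top e_l$ has $rr^\top$ negligibly close to a diagonal matrix. It follows that $r$ is negligibly close to a signed coordinate vector.

This holds for at least $d-1$ rows of $O$. By orthogonality, the corresponding coordinates are distinct, and the remaining row has the same form. Thus $O$ is negligibly close to a signed permutation matrix, which proves (b). ∎
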